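# Limits of Regularization in Asynchronous Multi-Agent Optimization: Scalar Forests and Box-Monotone Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hale, Nedić, and Egerstedt proposed a cloud-based primal-dual algorithm in which an arbitrarily small Tikhonov regularization is meant to make totally asynchronous primal updates converge on all smooth convex problems. This guarantee fails in general, and we determine how far it extends for problems on compact sets with a synchronized dual variable. For step-sizes up to the reciprocal of the gradient's Lipschitz constant, it holds for every problem on a given network if and only if the network is a forest whose non-isolated agents have scalar states. That step-size bound is sharp. For scalar agents on arbitrary networks, we identify the largest class of convex functions that has the guarantee, is closed under addition, and contains the convex quadratics of two variables. This class contains every sum of convex functions of two variables, with no diagonal dominance required. For such sums we prove a primal convergence rate whose exponent is optimal to first order.

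## I. Introduction

Agents that jointly solve an optimization problem over a network often compute with outdated copies of each other's states. Algorithms that tolerate this without any bound on the delays are called totally asynchronous [2, Chapter 6]. The standard way to prove their convergence is to find nested boxes that trap the agents' states and shrink to the solution.

Hale, Nedić, and Egerstedt [1] proposed to obtain such boxes from regularization alone. Their agents run projected gradient descent on a Tikhonov-regularized Lagrangian, while a cloud computer maintains a common dual variable. Two agents communicate only if they are *essential neighbors*, meaning that each one's gradient depends on the other's state. The results of [1] assert convergence for arbitrarily small regularization. However, their proof uses a norm inequality that is false (Remark 1). In this paper we ask for which networks, and for which functions, the conclusion is nevertheless true.

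The answer rests on an inequality that we call *box monotonicity*. It allows some sides of a box to expand under a gradient step, provided that the other sides contract enough to compensate. We prove three main results.

1. With scalar agents and step-size at most the reciprocal of the Lipschitz constant, box monotonicity gives convergence for every positive regularization (Theorem 1). Every convex function of two scalar variables is box-monotone, and so is every sum of such functions.
2. Any convex function that is not box-monotone can be made to oscillate by coupling its agents to one more agent through convex quadratics of two variables (Theorem 2). So no larger class that contains those quadratics and is closed under addition has the guarantee. Closure under addition is natural here, because a Lagrangian adds up costs and constraints.
3. The guarantee holds for all problems on a network exactly when the network is a forest whose non-isolated agents are scalar (Theorem 3). A single edge between a two-dimensional agent and a scalar agent already destroys it.

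There is a long line of related work. For linear iterations with scalar blocks, Chazan and Miranker [3] found the exact condition for totally asynchronous convergence. For nonlinear problems, the usual sufficient conditions are diagonal dominance of the Hessian and, more generally, contraction toward the solution in a weighted maximum norm [2], [6]. Successors of [1] assume diagonal dominance [4], [5]. Other methods for unbounded delays use delay-dependent step-sizes or random coordinate selection [8], [9], and neither is available in the algorithm of [1].

Closest to our setting, Moallemi and Van Roy [7, Section 4] discuss asynchronous gradient descent on sums of convex functions of two variables. They remark that it is not guaranteed to converge and typically needs a dominance condition. Theorem 1 shows that on compact boxes it needs none. Example 1 shows that no weighted maximum norm could prove this.

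Several special cases of Theorem 1 are known in qualitative form. The quadratic case follows from [3] and the description of symmetric H-matrices in [10]. Order-preserving iterations are treated in [2], [11]. For two scalar players, Moulin [12] showed that stability of best responses is equivalent to the collapse of the intervals of iterated best responses. The new ingredient here is an inequality that can be summed over terms having no common weights or sign pattern. We borrow the elimination step in Lemma 3 from work on convex decompositions [13]. Theorem 2 is modeled on the converse passivity theorem [14].

Section II states the problem and the algorithm. Section III develops box monotonicity, and Section IV derives convergence rates from it. Section V gives the counterexamples and the two characterizations, and Section VI concludes.

## II. Multi-Agent Optimization

This section recalls the setting of [1]. We write $\|\cdot\|$ for the Euclidean norm and $[N]=\{1,\dots,N\}$. A *box* is a product of compact intervals.

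### A. Problem Statement

Agent $i\in[N]$ controls $x_i\in X_i\subset\mathbb R^{n_i}$, and it is *scalar* if $n_i=1$. The agents minimize $f(x)$ over $X=X_1\times\dots\times X_N$ subject to $g(x)\le0$, where $g=(g_1,\dots,g_m)$.

**Assumption 1.** Each $X_i$ is compact and convex with non-empty interior. The functions $f,g_1,\dots,g_m$ are convex and $C^2$ on a neighborhood of $X$, and $g(\bar x)<0$ for some $\bar x\in X$. ◊

For $\kappa=(\alpha,\beta)$ with $\alpha,\beta>0$, the regularized Lagrangian is
$$L_\kappa(x,\mu)=f(x)+\frac\alpha2\|x\|^2+\mu^Tg(x)-\frac\beta2\|\mu\|^2 .$$
It has a unique saddle point $(\hat x_\kappa,\hat\mu_\kappa)$ in $X\times\mathbb R^m_+$. The multiplier $\hat\mu_\kappa$ lies in a known set $M$, the intersection of $\mathbb R^m_+$ with an $\ell_1$-ball about the origin [1, Lemma 1]. We use the constants
$$L_p=\max_{X\times M}\|\nabla_x^2L_\kappa\|,\qquad M_g=\max_X\|\nabla g\|,\qquad D_x=\operatorname{diam}X .$$
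The *essential graph* joins $i\neq j$ when $\nabla_{x_i}L_\kappa$ depends on $x_j$.

### B. Asynchronous Update Law

Agent $i$ stores a vector $x^i$ consisting of its own state $x^i_i$ and its copies of the other states.

**Algorithm 1** ([1, Algorithm 2]). All agents start from a common $x(0)\in X$ and $\mu(0)\in M$. During epoch $t$ they all use $\mu(t)$. At arbitrary times, agent $i$ executes
$$x_i^i\leftarrow\Pi_{X_i}\big[x_i^i-\gamma\nabla_{x_i}L_\kappa(x^i,\mu(t))\big].$$
At arbitrary times it also sends $x^i_i$ to an essential neighbor, which overwrites its copy on receipt. Once every agent has reported a state to the cloud, the cloud assembles these states into $x^c_t$ and starts the next epoch with
$$\mu(t+1)=\Pi_M\big[\mu(t)+\rho\big(g(x_t^c)-\beta\mu(t)\big)\big].\qquad\triangle$$

**Assumption 2.** Updates, and deliveries on every link, never cease. Messages arrive in the order sent, and a message is discarded if it arrives in a later epoch. ◊

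Assumptions 1 and 2 hold throughout. A *cycle* is completed when, since the previous cycle or the start of the epoch, every agent has updated and all its essential neighbors have received an updated state. Let $c(t)$ be the number of cycles completed in epoch $t$ before the first report to the cloud. We write $\hat x^t=\arg\min_{x\in X}L_\kappa(x,\mu(t))$.

**Definition 1.** Algorithm 1 *converges at* $(\alpha,\gamma)$ if $x_t^c\to\hat x_\kappa$ for every initial point, every schedule with $c(t)\to\infty$, every $\beta>0$, and every $\rho$ satisfying
$$0<\rho\le\frac{2\alpha}{M_g^2+2\alpha\beta}.\tag{1}$$

**Remark 1.** Lemma 7 of [1] asserts that the primal error contracts by $\max\{|1-\gamma\alpha|,|1-\gamma L_p|\}$ per cycle for all $\gamma\in(0,2/L_p)$. Theorems 1 and 2 of [1] rest on this. The proof uses [1, Lemma 4], which bounds the induced block-maximum norm of a matrix by its spectral norm. But the matrix with rows $(1,1)$ and $(1,-1)$ has induced maximum norm $2$ and spectral norm $\sqrt2$. Section V shows that the conclusions themselves can fail. ◊

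## III. Box Monotonicity

In this section all variables are scalar, so $X$ is a box. All functions are $C^2$, and we write $\partial_i$ and $\partial_{ij}$ for first and second partial derivatives.

### A. Definition and Basic Properties

For a box $B=\prod_i[l_i,u_i]\subset X$ with widths $w_i=u_i-l_i$, define
$$d_i(h,B)=\min_{x\in B,\ x_i=u_i}\partial_ih(x)\;-\max_{x\in B,\ x_i=l_i}\partial_ih(x).$$
This is the worst-case rate at which gradient descent shortens side $i$ when agent $i$'s copies may lie anywhere in $B$. It can be negative for convex $h$.

**Definition 2.** A convex function $h$ is *box-monotone* on $X$ if
$$\sum_{i}w_i\,d_i(h,B)\ge0\quad\text{for every box }B\subset X.$$

Each $d_i$ is positively homogeneous in $h$ and satisfies $d_i(h+h',B)\ge d_i(h,B)+d_i(h',B)$. Hence non-negative combinations of box-monotone functions are box-monotone. In particular, $f+\mu^Tg$ is box-monotone for all $\mu\in M$ whenever $f,g_1,\dots,g_m$ are. The products $w_id_i$ are unchanged by adding a linear function to $h$, and by translating, scaling, or reflecting a coordinate.

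**Remark 2.** Two classical cases fit this definition.

First, let $h=\frac12x^THx$. Then $\sum_iw_id_i=w^T\langle H\rangle w$, where the comparison matrix $\langle H\rangle$ has diagonal entries $H_{ii}$ and off-diagonal entries $-|H_{ij}|$. So $h$ is box-monotone exactly when $\langle H\rangle\succeq0$, which is the non-strict form of the Chazan–Miranker condition.

Second, suppose that $h$ is convex and that, after reflecting some coordinates, $\partial_{ij}h\le0$ for all $i\ne j$. Then $\sum_iw_id_i=(u-l)^T(\nabla h(u)-\nabla h(l))\ge0$. ◊

### B. Functions of Two Variables

In two variables, convexity alone suffices.

**Lemma 1.** Every convex function of two scalar variables is box-monotone.

*Proof:* If one width is zero, the claim is the monotonicity of the derivative of a convex function of one variable. Otherwise rescale so that $B=[0,1]^2$. Put
$$p^+=\min_y\partial_1h(1,y),\qquad p^-=\max_y\partial_1h(0,y),$$
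so that $d_1=p^+-p^-$. We claim that for all $0\le a\le b\le1$,
$$(b-a)p^-+\partial_2h(a,0)\ \le\ h(b,1)-h(a,0)\ \le\ (b-a)p^++\partial_2h(b,1).\tag{2}$$

Write $s=b-a$ and $\Delta=h(b,1)-h(a,0)$. Convexity on the segment from $(a,0)$ to $(b,1)$ gives $h(a+sy,y)\le h(a,0)+y\Delta$ for $y\in[0,1]$. Combining this with convexity along horizontal and vertical lines, we find
$$\begin{aligned}
(1-y)\Delta&\le[h(b,1)-h(b,y)]+[h(b,y)-h(a+sy,y)]\\
&\le(1-y)\,\partial_2h(b,1)+s(1-y)\,\partial_1h(1,y),\\[2pt]
y\Delta&\ge[h(a+sy,y)-h(a,y)]+[h(a,y)-h(a,0)]\\
&\ge sy\,\partial_1h(0,y)+y\,\partial_2h(a,0).
\end{aligned}$$
For $y\in(0,1)$, divide these by $1-y$ and $y$, respectively. The results extend to $y\in[0,1]$ by continuity, and optimizing each over $y$ gives (2).

If $d_1,d_2\ge0$, there is nothing to prove. By symmetry, suppose $d_2<0$. Choose $a,b$ with $d_2=\partial_2h(b,1)-\partial_2h(a,0)$. After reflecting the first coordinate if necessary, $a\le b$. Then (2) gives
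$$(b-a)d_1+d_2\ge0 .$$
It follows that $d_1>0$, and since $b-a\le1$, that $d_1+d_2\ge0$. ∎

We call a function *pairwise convex* if it is a sum of convex functions that each depend on at most two scalar variables. Such functions are box-monotone by Lemma 1. The following refinement will give the sharp exponent in the rate.

**Lemma 2.** Let $h$ be pairwise convex, with $\partial_{ii}h\le\ell$ on $B$ for all $i$. If $0\le v_i\le w_i$ for all $i$, then
$$\sum_iv_i\,d_i(h,B)+\frac\ell2\|w-v\|^2\ge0.\tag{3}$$

*Proof:* Define
$$\varphi_i(z)=\min_{x\in B,\ x_i=z}\partial_ih(x),\qquad R_i=\int_{l_i+v_i}^{u_i}\big(\varphi_i(u_i)-\varphi_i(z)\big)\,dz .$$
The function $\varphi_i$ is non-decreasing and $\ell$-Lipschitz, so $0\le R_i\le\ell(w_i-v_i)^2/2$. It therefore suffices to show $\sum_i(v_id_i+R_i)\ge0$.

Merge the terms of $h$ so that each pair of variables occurs at most once. For fixed $x_i$, the terms containing $x_i$ then share no other variable. Hence $\varphi_i$, $d_i$, and $R_i$ are additive over the terms, and we may assume that $h$ is a single term in $(x_1,x_2)$.

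If a width is zero, all summands are non-negative. Otherwise rescale $B$ to $[0,1]^2$ and $v$ along with it, which preserves $v_id_i$ and $R_i$. As in Lemma 1, we may suppose that $d_2=\partial_2h(b,1)-\partial_2h(a,0)<0$ and $d_1>0$. If $a>b$, we reflect the second coordinate, which exchanges $a$ and $b$ and preserves $d_1$, $d_2$, and $R_1$. Since $v_2d_2+R_2\ge d_2$, it remains to show $v_1d_1+R_1+d_2\ge0$ when $a\le b$.

Let $b'$ be the point of $[a,b]$ closest to $v_1$. Then $b'-a\le v_1$, and either $b'=b$ or $[b',b]\subset[v_1,1]$. Since $\varphi_1(1)=p^+$,
$$h(b,1)-h(b',1)\ge\int_{b'}^b\varphi_1(z)\,dz\ge(b-b')p^+-R_1 .$$
Combine this with the upper bound in (2) for $(a,b)$ and the lower bound in (2) for $(a,b')$. The result is $(b'-a)d_1+R_1+d_2\ge0$, which suffices because $d_1>0$. ∎

### C. Forests

**Lemma 3.** Let $h$ be convex on $X$, and suppose that the pairs $i\ne j$ with $\partial_{ij}h\not\equiv0$ form a forest. Then $h$ is box-monotone and satisfies the conclusion of Lemma 2.

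*Proof:* Adding $\varepsilon\|x\|^2$ to $h$ adds $2\varepsilon w_i$ to $d_i$ and $2\varepsilon$ to $\ell$. Letting $\varepsilon\downarrow0$, it suffices to show that $h$ is pairwise convex when $\nabla^2h\succ0$ on $X$. We use induction on $N$, the case $N\le2$ being trivial.

Relabel so that vertex $1$ has no neighbor other than possibly vertex $2$. Since $\partial_1h$ depends only on $(x_1,x_2)$, we can write $h=p(x_1,x_2)+r(x_2,\dots,x_N)$. Choose a $C^2$ function $\sigma$ with
$$\sigma''(x_2)=\min_{x_1\in X_1}\Big(\partial_{22}p-\frac{(\partial_{12}p)^2}{\partial_{11}p}\Big),$$
which is possible because the right side is continuous. Then $p-\sigma$ is convex.

The Hessian of $r+\sigma$ is the Schur complement of the $(1,1)$ entry of $\nabla^2h$, evaluated at a minimizing $x_1$. It is therefore positive definite. Its off-diagonal entries still form a forest, so the induction hypothesis applies to $r+\sigma$. ∎

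## IV. Convergence of the Asynchronous Primal-Dual Method

### A. Convergence in the Primal Space

The boxes used in [1] are balls of a fixed norm. We instead let the boxes change shape, and we track their Euclidean diameter.

**Theorem 1.** Let all agents be scalar, let $\alpha>0$, and let $0<\gamma\le1/L_p$. If $f+\mu^Tg$ is box-monotone on $X$ for every $\mu\in M$, then
$$\|x_t^c-\hat x^t\|\le\theta^{\,c(t)}D_x\tag{4}$$
with $\theta=\sqrt{1-\gamma\alpha}$. If $f,g_1,\dots,g_m$ are pairwise convex, or if the essential graph is a forest, then (4) holds with $\theta=e^{-\gamma\alpha}$.

*Proof:* Fix $t$ and put
$$h=f+\mu(t)^Tg,\qquad q=1-\gamma\alpha,\qquad T_i(x)=qx_i-\gamma\,\partial_ih(x).$$
Let $B_0=X$, and let $B_{s+1}$ be the box whose $i$th side is the interval $\Pi_{X_i}[T_i(B_s)]$. This construction preserves inclusion and $B_1\subset B_0$, so the boxes are nested. Each contains the fixed point $\hat x^t$.

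We claim that after $s$ cycles, every agent's state and every copy held by an essential neighbor remain in the corresponding side of $B_s$ for the rest of the epoch. This is clear for $s=0$. If it holds for $s$, then every later update lands in the corresponding side of $B_{s+1}$. By the end of the next cycle, every agent has made such an update and delivered it. In-order delivery prevents older values from reappearing. This proves the claim, and hence $x^c_t\in B_{c(t)}$.

Let $w$ and $v$ be the width vectors of $B_s$ and $B_{s+1}$, and let $d_i=d_i(h,B_s)$. Because $\gamma L_p\le1$, the function $T_i$ is non-decreasing in $x_i$. It therefore attains its maximum over $B_s$ on the face $x_i=u_i$ and its minimum on the face $x_i=l_i$. Projection does not lengthen intervals and the boxes are nested, so
$$v_i\le qw_i-\gamma d_i,\qquad 0\le v_i\le w_i.\tag{5}$$
Box monotonicity now gives
$$\|v\|^2\le w^Tv\le q\|w\|^2-\gamma\sum_iw_id_i\le q\|w\|^2 .$$
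Since $\|w\|$ is the diameter of $B_s$, this proves the first statement.

For the second statement, Lemma 2 or Lemma 3 gives (3) with $\ell=q/\gamma\ge L_p-\alpha$. Multiplying the first inequality in (5) by $v_i$ and summing, we find
$$\|v\|^2\le q\,w^Tv+\frac q2\|w-v\|^2=\frac q2\big(\|w\|^2+\|v\|^2\big).$$
Hence
$$\|v\|^2\le\frac{1-\gamma\alpha}{1+\gamma\alpha}\,\|w\|^2\le e^{-2\gamma\alpha}\|w\|^2 .\qquad∎$$

**Remark 3.** No $\theta<1-\gamma\alpha$ is possible, as the case $h=0$ with one update per cycle shows. The exponent in $e^{-\gamma\alpha}$ is therefore optimal to first order in $\gamma\alpha$. The proof uses dual synchrony because a negative $d_i$ is offset at other agents, and this requires all agents to differentiate the same function. ◊

The next example shows that the boxes must be allowed to change shape.

**Example 1.** On $[-2,2]^2$, let
$$h=(2x_2-x_1)_+^3+(x_2-2x_1)_+^3,\qquad F=h+\frac\alpha2\|x\|^2,\qquad 0<\alpha<3 .$$
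The minimizer of $F$ is $0$, and Theorem 1 applies. Consider any weighted norm $\max_i|x_i|/\omega_i$.

- If $\omega_1\le\omega_2$, then $\partial_1F\le\alpha-3<0$ at $(\omega_1/\omega_2,\,1)$.
- If $\omega_2\le\omega_1$, then $\partial_2F\ge3-\alpha>0$ at $(-1,\,-\omega_2/\omega_1)$.

In either case, a projected gradient step of any size strictly increases the weighted distance to the minimizer. △

### B. Overall Convergence

**Corollary 1.** Suppose that (4) holds for all $t$ with some $\theta<1$, and that $\rho$ satisfies (1). Then
$$\begin{aligned}
\|\mu(t+1)-\hat\mu_\kappa\|&\le(1-\rho\beta)\|\mu(t)-\hat\mu_\kappa\|+\rho M_gD_x\theta^{\,c(t)},\\
\|x_t^c-\hat x_\kappa\|&\le D_x\theta^{\,c(t)}+\frac{M_g}\alpha\|\mu(t)-\hat\mu_\kappa\|.
\end{aligned}$$
In particular, Algorithm 1 converges at $(\alpha,\gamma)$.

*Proof:* We follow the inexact dual argument of [1]. Put $\delta=\mu(t)-\hat\mu_\kappa$, $z=\hat x^t-\hat x_\kappa$, and $e=g(\hat x^t)-g(\hat x_\kappa)$, so that $\|e\|\le M_g\|z\|$. Adding the strong convexity inequalities at the two minimizers gives $\alpha\|z\|^2\le-\delta^Te$. Thus $\|z\|\le M_g\|\delta\|/\alpha$, which with (4) gives the second bound.

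By (1) we have $\rho\beta\le1$ and $\rho M_g^2\le2\alpha(1-\rho\beta)$. Therefore
$$\|(1-\rho\beta)\delta+\rho e\|^2\le(1-\rho\beta)^2\|\delta\|^2+\rho\big(\rho M_g^2-2\alpha(1-\rho\beta)\big)\|z\|^2\le(1-\rho\beta)^2\|\delta\|^2 .$$
The first bound follows from this, from (4), from the identity $\hat\mu_\kappa=\Pi_M[(1-\rho\beta)\hat\mu_\kappa+\rho g(\hat x_\kappa)]$, and from the non-expansiveness of $\Pi_M$. ∎

## V. Non-Convergence Beyond These Conditions

Every example in this section uses one affine constraint that is negative on all of $X$, together with $\mu(0)=0$. Then $\mu(t)=0$ for all $t$, whatever $\beta$ and $\rho$ are, and the agents descend $f+\frac\alpha2\|x\|^2$. All messages are delivered instantly, so none is reordered or discarded.

We say that $f$ *oscillates at* $(\alpha,\gamma)$ if, from a common initial state, some such schedule with infinitely many cycles keeps the agents' states from converging. In that case Algorithm 1 does not converge at $(\alpha,\gamma)$. Indeed, the agents can report at times when they are bounded away from $\hat x_\kappa$, with more and more cycles between reports.

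Our schedules consist of rounds. In each round every agent updates and sends to all its essential neighbors, so there are infinitely many cycles.

### A. Functions That Are Not Box-Monotone

**Theorem 2.** Let $h$ be a convex $C^2$ function of $N$ scalar variables that is not box-monotone on $X$. Then there are a box $B\subset X$ and convex quadratics $p_i(x_i,y)$, where $y$ belongs to one additional scalar agent, such that
$$f(x,y)=h(x)+\sum_{i\in[N]}p_i(x_i,y)\quad\text{on }B\times[-2,2]$$
oscillates for all sufficiently small $\alpha>0$ and $\gamma>0$.

*Proof:* Choose $B$ with $\sum_iw_id_i<0$. By continuity we may assume that all widths are positive. Let $z$ be the center of $B$ and put $r_i=w_i/2$. Let $P_i^+$ and $P_i^-$ be points attaining the minimum and the maximum in the definition of $d_i$. After adding a linear function to $h$, which we later absorb into the $p_i$, we have $\partial_ih(P_i^\pm)=\pm d_i/2$.

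Choose $\eta>0$ so small that the numbers $e_i=d_i/2+\eta$ satisfy $\sum_ir_ie_i<0$. For a constant $K>0$, set
$$s_i=r_i+\frac{e_i}K,\qquad p_i(x_i,y)=\frac K2(x_i-z_i-s_iy)^2 .$$
Take $K$ so large that $s_i>0$ for all $i$, that $\eta':=-\sum_is_ie_i>0$, and that $\partial_if(x,2)\le-\eta$ for all $i$ and all $x\in B$. The last requirement can be met because $\partial_if(x,2)\le\partial_ih(x)-Kr_i-2e_i$.

Since $f$ is convex in each variable, the following statements hold.

- (a) If $y\ge1$ and the coordinates of $x$ other than $x_i$ agree with $P_i^+$, then $\partial_if\le d_i/2+K(r_i-s_i)=-\eta$ for all $x_i\in[l_i,u_i]$. Likewise, $y\le-1$ and $P_i^-$ give $\partial_if\ge\eta$.
- (b) If $x=u$ and $y\le1$, then $\partial_yf\le\sum_iKs_i(s_i-r_i)=-\eta'$. Likewise, $x=l$ and $y\ge-1$ give $\partial_yf\ge\eta'$.

There is a $\delta>0$ such that, for all small $\alpha$, these inequalities and the one at $y=2$ hold with half their margins for the regularized objective, even if the coordinates in (a) agree only to within $\delta$. Take $\gamma$ so small that no step is longer than $\delta$.

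Start from $x=l$ and $y=2$. In each round, agents $1,\dots,N$ take turns. Each updates until it has crossed its interval, upward in odd rounds and downward in even rounds. The additional agent then updates until $y\le-1$ in odd rounds, or until $y\ge1$ in even rounds. Finally, it exchanges states with all other agents.

While agent $j$ crosses its interval, it passes within $\delta$ of every point of that interval. It sends its state once to each essential neighbor $i\in[N]$. It does so when its state is within $\delta$ of the $j$th coordinate of $P_i^+$ if agent $i$'s next crossing is upward, and of $P_i^-$ otherwise.

The crossings in the first round take finitely many steps because the agents hold $y=2$. Between two crossings of agent $i$, every other agent in $[N]$ crosses exactly once. So (a) applies to all later crossings, and (b) applies to the additional agent in every round. Every round therefore ends, and $x$ alternates between $u$ and $l$. ∎

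**Corollary 2.** Consider classes of convex $C^2$ functions of finitely many real variables that are closed under addition and contain all convex quadratics in any two variables. Among such classes, the box-monotone functions form the largest one with the following property: whenever $f,g_1,\dots,g_m$ belong to the class and $X$ is any box, Algorithm 1 with scalar agents converges for all $\alpha>0$ and $0<\gamma\le1/L_p$.

*Proof:* The functions that are box-monotone on every box form such a class by Section III. They have the property by Theorem 1 and Corollary 1. A class containing any other function $h$ also contains the function $f$ of Theorem 2. ∎

By Remark 2, one might hope that it is enough to check the Chazan–Miranker condition on the Hessian at each point. This already fails with three agents.

**Example 2.** On $[-1,1]^3$, let
$$f=\sum_{i<j}\big[K(x_i+x_j)^2-x_i^2x_j^2\big]+\sum_i\Big[\frac23x_i^4+\frac12x_i^2\Big].$$
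For $K>2$ we have $\langle\nabla^2f(x)\rangle=2K(3I-\mathbf 1\mathbf 1^T)+E(x)$, where
$$E_{ii}=1+8x_i^2-2\sum_{j\ne i}x_j^2,\qquad E_{ij}=4x_ix_j\quad(i\neq j).$$
The first summand is positive semidefinite with kernel spanned by $\mathbf 1$, and $\mathbf 1^TE(x)\mathbf 1=3+4(\sum_ix_i)^2\ge3$. So for large $K$ the comparison matrix, and hence the Hessian, is positive definite on the whole cube.

However, $\partial_1f(1,-1,-1)=-1/3$. For $\alpha<1/3$ and any $\gamma>0$, an agent whose two copies equal $-1$ therefore reaches $+1$ in finitely many steps. The same holds with signs reversed. Starting from $\mathbf 1$, and exchanging states only after all three agents have crossed, the agents alternate between $\mathbf 1$ and $-\mathbf 1$. △

### B. Networks That Are Not Scalar Forests

There are two obstructions. The first is linear and of the classical kind [3]. We give the schedule because it must deliver messages in order and start from a common state.

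**Proposition 1.** For every $k\ge3$, there is a convex quadratic on a ring of $k$ scalar agents that oscillates for all $0<\alpha<2-2\cos(\pi/k)$ and $0<\gamma\le1/L_p$.

*Proof:* Put $\lambda=2\cos(\pi/k)$ and, on $[-1,1]^k$, let
$$f=\frac\lambda2\|x\|^2+\sum_{i<k}x_ix_{i+1}-(-1)^kx_1x_k .$$
The substitution $x_i\mapsto(-1)^ix_i$ turns the Hessian into $\lambda I-S-S^T$, where $S$ is a signed cyclic shift with $S^k=-I$. Its eigenvalues are $\lambda-2\cos((2j+1)\pi/k)\ge0$, so $f$ is convex.

Start from $(1,\dots,1,\frac12)$. We maintain $(-1)^rx_i\ge\frac14$ for all $i$ at the end of round $r$. Let $b_i=\partial_if-\lambda x_i$, evaluated at agent $i$'s copies. Repeated updates with these copies converge to $\Pi_{[-1,1]}[-b_i/(\lambda+\alpha)]$. Since $\lambda+\alpha<2$, it suffices to have $(-1)^{r-1}b_i\ge\frac12$ in round $r$.

For odd $k$, this holds if neighbors exchange states between rounds. For even $k$, do the same on every edge except $\{1,k\}$. In each round, let agent $1$ finish its updates, then let agents $1$ and $k$ exchange states, and then let agent $k$ update. In round $r$, agent $k$ holds $x_1$ from round $r$, and for $r\ge2$ agent $1$ holds $x_k$ from round $r-2$. Both values have the required sign and magnitude at least $\frac14$. In round $1$, we have $b_1=1-\frac12$. ∎

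The second obstruction needs only one edge. On its way to its best response, a two-dimensional agent passes through a state that drives its neighbor to the opposite end of its interval.

**Proposition 2.** There is a convex $C^2$ function on one two-dimensional agent and one scalar agent that oscillates for all sufficiently small $\alpha>0$ and $\gamma>0$.

*Proof:* Let the states be $x=(x_1,x_2)\in[-2,2]^2$ and $y\in[-1,1]$. Define
$$f(x,y)=\Phi(x_1-y,\,x_2-y),\qquad\Phi(z)=10(|z_1|-1)_+^3+\tfrac12(z_1-2z_2)^2+\tfrac12z_2^2 .$$
The function $f$ is convex, even, and $C^2$. Put $a=(-1,-1)$. For $\|x-a\|<1$,
$$\psi(x):=\partial_yf(x,-1)=x_1-3x_2-2,\qquad\text{so that }\psi(a)=0 .$$
When the first agent holds $y=1$, it moves along $V(x)=-\nabla_xf(x,1)-\alpha x$. For $\alpha=0$ we have $V(a)=(28,6)$, and hence $\nabla\psi^TV(a)=10$. Fix $\delta\in(0,\frac12)$ such that, for all small $\alpha$,
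$$\nabla\psi^TV\ge5\quad\text{and}\quad\|V\|\le30\qquad\text{whenever }\|x-a\|\le\delta .$$
The function $f(\cdot,1)$ is strongly convex with minimizer $-a$. Take $\alpha<\delta/10$ so small that the minimizer of $f(\cdot,1)+\frac\alpha2\|\cdot\|^2$ is within $\delta/200$ of $-a$. Take $\gamma\le\min\{\delta/30,1/L_p\}$.

Suppose that $\|x-a\|\le\delta/100$, that $y=1$, and that the first agent holds this value of $y$. This is true initially if we start from $(a,1)$. A round has three stages.

1. The first agent updates until $\|x-a\|>\delta$. No projection occurs. Each step increases $\psi$ by at least $5\gamma$, so the stage ends. Each step also increases $\psi$ by at least one sixth of the step's length. The final state $\tilde x$ thus satisfies $\|\tilde x-a\|\le2\delta$ and
$$\psi(\tilde x)\ge\frac{0.99\,\delta}6-\frac{\sqrt{10}\,\delta}{100}>\frac\delta{10}>\alpha .$$
The agent sends $\tilde x$.
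2. The second agent updates using $\tilde x$. By convexity, its regularized derivative is at least $\psi(\tilde x)-\alpha>0$ on all of $[-1,1]$. It therefore reaches $y=-1$ in finitely many steps.
3. The first agent, still holding $y=1$, updates until it is within $\delta/100$ of $-a$. Then the second agent sends $y=-1$.

The starting conditions now hold with all signs reversed. Since $f$ is even, the rounds repeat forever, and $y$ alternates between $1$ and $-1$. ∎

**Theorem 3.** Fix a graph $G$ on $[N]$ and dimensions $n_1,\dots,n_N$. The following are equivalent.

- (i) For every problem whose essential graph is contained in $G$, Algorithm 1 converges for all $\alpha>0$ and $0<\gamma\le1/L_p$.
- (ii) The graph $G$ is a forest, and every agent with a neighbor in $G$ is scalar.

If (ii) holds, then (4) holds with $\theta=e^{-\gamma\alpha}$. If (ii) fails, then a single problem oscillates for all sufficiently small $\alpha$ and $\gamma$.

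*Proof:* Suppose (ii) holds. Within an epoch, each isolated agent runs ordinary projected gradient descent, which contracts by $1-\gamma\alpha\le e^{-\gamma\alpha}$ per update. The proof of Theorem 1 applies to the remaining agents. Adding the squared errors gives (4), and Corollary 1 gives (i).

If (ii) fails, then $G$ contains a ring, or an edge with a non-scalar endpoint. Place the function of Proposition 1 or Proposition 2 on suitable coordinates of those agents. Let all other coordinates range over $[-1,1]$ without entering $f$. ∎

### C. Longer Steps

Finally, the bound $\gamma\le1/L_p$ cannot be relaxed, even on the smallest non-trivial scalar tree.

**Proposition 3.** For every $\lambda\in(1,2)$, there are $\alpha>0$ and a convex quadratic on two scalar agents that oscillates for all $\gamma\in[\lambda/L_p,\,2/L_p)$.

*Proof:* Let $f=\frac12(\varepsilon x_1+x_2)^2$ on $[-1/\varepsilon,1/\varepsilon]\times[-1,1]$, and let $\alpha=\varepsilon^3$. Then $L_p=1+\varepsilon^2+\varepsilon^3$. Take $\varepsilon\in(0,\frac12)$ so small that $\lambda(1-\varepsilon)\ge L_p$.

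Suppose that $x_2=1$, that $\varepsilon x_1\ge1-2\varepsilon$, and that both copies are current. This is true at $(1/\varepsilon,1)$. Agent $2$ takes one step. Before projection, its value is at most $1-\gamma(2-2\varepsilon)\le-1$, so it lands at $-1$. Agent $1$ takes many steps with its old copy, along which $\varepsilon x_1\to-1/(1+\varepsilon)$. It stops once $\varepsilon x_1\le-(1-2\varepsilon)$. The agents then exchange states, and the round repeats with signs reversed. ∎

For small $\varepsilon$, this range includes the step-size $2/(L_p+\alpha)$ that [1, Lemma 6] identifies as optimal.

## VI. Conclusion

We determined the reach of arbitrarily small Tikhonov regularization in the asynchronous algorithm of [1]. With $\gamma\le1/L_p$, it suffices for every convex problem exactly on forests whose non-isolated agents are scalar. For scalar agents on general networks, the box-monotone functions are the largest class on which it suffices, among classes that are closed under addition and contain the convex quadratics of two variables. These characterizations concern whole networks and whole classes, and an individual problem outside them may still converge. We proved the sharp exponent for pairwise convex functions and for forests. For general box-monotone functions, our upper and lower bounds on the exponent differ by a factor of two.
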